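# Betweenness versus Distance Oracles: Near-Optimal Query Bounds for Weighted Reconstruction and for Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A betweenness oracle reports whether a node $w$ lies on a shortest path from $u$ to $v$ in a hidden graph. Abrahamsen, Bodwin, Rotenberg and Stöckel showed that it reconstructs unweighted undirected graphs in $O(n^2)$ queries, which matches a distance oracle in the worst case. They proposed it for settings with no reliable model of distance, but their reconstruction theorems assume unit edge lengths.

We study graphs with $n$ nodes, $m$ edges and arbitrary unknown positive lengths, under the necessary convention that each edge is the only shortest path between its ends. We obtain zero-error randomized algorithms with the following expected query complexities:

1. Reconstruction of general graphs, directed or not, in $O(n^2)+\tilde O(m^{3/2})$ betweenness queries
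2. Reconstruction of geodetic graphs of maximum degree $\Delta$ in $O(n^2)+\tilde O(n\Delta^2)$ betweenness queries
3. The diameter and all eccentricities of connected undirected graphs in $\tilde O(m\sqrt n)$ distance queries

These bounds are optimal up to polylogarithmic factors, the third for $3n\le m\le n^{3/2}$. Thus numerical distances give a polynomial advantage in weighted reconstruction only above $n^{4/3}$ edges. For the diameter of unweighted graphs, they give one only below $n^{3/2}$ edges. The first two algorithms use exponential offline computation, and the third runs in polynomial time.

**Keywords and phrases** graph reconstruction, betweenness oracle, weighted graphs, diameter, query complexity

## 1 Introduction

### Background and Applications

In graph reconstruction, the nodes of a graph are known and its edges must be inferred from costly measurements. The problem models the inference of evolutionary histories and of network topologies.

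The standard measurement is a *distance query*. General graphs need $\Theta(n^2)$ of these [15]. For connected unweighted graphs of bounded degree, Kannan, Mathieu & Zhou [10] gave a bound of $\tilde O(n^{3/2})$, recently improved to $n^{4/3+o(1)}$ by Buraczewski & Gawrychowski [4]. Goodrich, Liu & Panageas [8] treat weighted graphs using additional query types and assumptions on the degrees and weights. One may also ask for less than the whole graph. For example, Gerbner et al. [7] study the cost of finding the diameter of a hidden tree.

Abrahamsen, Bodwin, Rotenberg & Stöckel [1] introduced the weaker *betweenness query* $\mathrm{bet}(u,w,v)$. They reconstruct any unweighted undirected graph in $O(n^2)$ queries. For connected graphs of bounded degree they use $\tilde O(n^{3/2})$ queries, and $\tilde O(n)$ if the graph is also geodetic. Near-linear bounds are now also known for random regular graphs [13] and for degree-bounded graphs with no induced cycle of length five or more [16].

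### Our Questions

Two themes of [1] motivate this paper.

The first is that betweenness can be measured without a model of distance. Unit lengths are such a model, however, and the edge test of [1] depends on them. A remark in [1] observes that a single shortest path tree can still be learned under arbitrary lengths. For the whole graph, an elementary argument gives $O(n^2+nm)$ queries (Claim 4), and we know of no better earlier bound. What is the true cost?

The second is that the distance oracle, although it looks much stronger, gave no advantage in any problem considered in [1]. When are the numerical values useful, and by how much?

### Our Results

An edge that is not the only shortest path between its ends can be deleted without changing any answer of either oracle. We assume throughout that there are no such edges. Our algorithms are always correct, and their query bounds hold in expectation.

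Our main result is:

▶ **Theorem.** *Any directed or undirected graph with $m$ edges and unknown positive lengths can be reconstructed in $O(n^2+m^{3/2}\log^4 n)$ betweenness queries. For $n\le m\le\binom n2$, every algorithm needs $\Omega(n^2+m^{3/2})$ queries on some graph with at most $m$ edges.*

The algorithm returns the edge set and a shortest path for every reachable pair. With distance queries, reconstruction costs $\Theta(n^2)$ for every $m\ge n$. So the two oracles are equally good, up to polylogarithmic factors, exactly when $m=\tilde O(n^{4/3})$.

Generic lengths make a graph *geodetic*, meaning that its shortest paths are unique. For these graphs we also determine the dependence on the degree.

▶ **Theorem.** *Any geodetic graph with unknown positive lengths and maximum degree $\Delta$ can be reconstructed in $O(n^2+n\Delta^2\log^3 n)$ betweenness queries. For $3\le\Delta<n$, $\Omega(n^2+n\Delta^2)$ queries are necessary in the worst case.*

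Neither algorithm ever sees a length, but both use the fact that lengths exist. This cannot be avoided. If the oracle follows an arbitrary consistent system of routes, then $\Omega(n^{7/3})$ queries can be necessary at $m=\Theta(n^{4/3})$, where our bound is $\tilde O(n^2)$ (Theorem 21).

We then give a natural problem on sparse graphs for which numerical distances do help.

▶ **Theorem.** *The diameter and all eccentricities of a connected undirected graph with $m$ edges and positive lengths can be found in $O(m\sqrt n\log n)$ distance queries. For $m\ge3n$, finding the diameter of connected unweighted graphs with at most $m$ edges requires $\Omega(\min\{n^2,m\sqrt n\})$ distance queries, or $\Omega(n^2)$ betweenness queries.*

No degree bound is assumed here. In particular, the diameter of any graph with $O(n)$ edges can be found in $\tilde O(n^{3/2})$ distance queries, although reconstructing it may take $\Omega(n^2)$.

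Our reconstruction algorithms search an exponentially large class of hypotheses between queries. We do not know whether their bounds can be attained in polynomial time. We also leave open the complexity of dense *unweighted* directed graphs, since our $m^{3/2}$ lower bound uses two different lengths.

## 2 Terminology

The hidden graph is $G=(V,E)$, with $n$ nodes, $m$ edges and distance function $d$. Until Section 7 we treat it as directed, replacing an undirected edge by two opposite edges.

The query $\mathrm{bet}(u,u,v)$ tests whether $v$ is reachable from $u$ [1]. Our reconstruction algorithms begin with these $n^2$ queries. After that, a *pair* $(u,v)$ always has $u\neq v$ and $v$ reachable from $u$.

▶ **Definition 1** (Intervals). Let $I(u,v)=\{w : d(u,w)+d(w,v)=d(u,v)\}$ and $J(u,v)=I(u,v)-\{v\}$. The nodes of $I(u,v)-\{u,v\}$ are *interior*.

A pair is an edge iff it has no interior node. It is *classified* once we know that it is an edge, or know one of its interior nodes. If all pairs are classified, then we know $E$, and recursive splitting at interior nodes gives a shortest path for every pair.

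▶ **Definition 2** (Ancestry, [1]). For a fixed root $u$, we write $y\preceq v$, and call $y$ an *ancestor* of $v$, if $y\in I(u,v)$.

By the triangle inequality and positivity of the lengths, this is a partial order on the nodes reachable from $u$. One query tests whether $y\preceq v$.

▶ **Claim 3.** *A maximal or minimal element of a set $S$ can be found in $|S|$ queries. If $y$ is maximal in $J(u,v)$, then $(y,v)$ is an edge.*

**Proof.** Scan $S$, replacing the current element whenever the next one is above it (or below it, for a minimal element). For the second statement, an interior node $w$ of $(y,v)$ would satisfy $y\prec w\prec v$. ◀

The next claim is the usual way of listing the minimal elements of a partial order (compare [6]).

▶ **Claim 4.** *Let $Y\subseteq V-\{u\}$ consist of nodes reachable from $u$. Suppose $Y$ contains every out-neighbor of $u$ that is an ancestor of a member of $Y$. Then the pairs $(u,v)$ with $v\in Y$ can be classified using $2|Y|$ queries per edge from $u$ into $Y$.*

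**Proof.** Find a minimal $y\in Y$. By assumption, it is an out-neighbor of $u$. Find all $v\in Y$ with $y\preceq v$. These are now classified, so remove them. The assumption still holds, and we repeat. ◀

Applying this at every root gives the bound $O(n^2+nm)$. The claim also holds with all directions reversed.

We now describe the state of our reconstruction algorithms. Assume for now that we are given $M\ge\max\{m,n\}$, and set
$$\tau=\lceil\sqrt M\rceil,\qquad \lambda=40\tau .$$
We maintain a set $H\subseteq E$ of known edges, a set $A\subseteq V$ of *landmarks*, and a set $B\subseteq A$ of *crowded* nodes. All three start empty and only grow.

▶ **Definition 5** (Witnesses). Let $W(v)=(A\cup\{y:(y,v)\in H\})-\{v\}$. A *witness* of $(u,v)$ is a node of $W(v)\cap I(u,v)$, possibly $u$ itself. A pair is *covered* if it has a witness, whether or not we know one.

We also maintain a set $K$ of *pending* pairs, initially all pairs, subject to the following invariant:

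(∗) For every pair $(u,v)\notin K$ with $v\notin B$, we have recorded a witness.

We write $k=|K|$ and $K(u)=\{v:(u,v)\in K\}$. Section 3 shows how to cover most pending pairs. Section 4 shows how to find their witnesses without trying all of $W(v)$ for each one.

## 3 Finding Edges

We prove:

▶ **Lemma 6.** *Using an expected $O(M(|A|+\tau\log n))$ queries, one can add edges of $G$ to $H$ and at most $\tau$ nodes to $A$, so that the expected number of uncovered pairs in $K$ is at most $3k/20$.*

The *weight* of a pair $(u,v)$ is the sum of the out-degrees in $G$ of the nodes of $J(u,v)$. The pair is *light* if its weight is at most $\lambda$, and *heavy* otherwise. We first cover most heavy pairs, without knowing any degrees.

▶ **Claim 7.** *Using $O(n\tau\log n)$ queries, one can add at most $\tau$ nodes to $A$ so that the expected number of uncovered heavy pairs in $K$ is at most $k/10$.*

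**Proof.** Sample $N=\lceil160(\tau\ln(n+1)+3)\rceil$ independent uniform pairs from $K$. Compute the set $J(u,v)$ of each, using $n$ queries per pair. While some node lies in at least $N/\tau$ sampled sets that contain no previously chosen node, choose it. At most $\tau$ nodes are chosen, and we add them to $A$.

Every node now lies in fewer than $N/\tau$ of the sampled sets that were missed. The total weight of the missed samples is therefore at most $mN/\tau\le N\tau$. Hence at most $N/40$ of them are heavy.

Fix a set of at most $\tau$ nodes that misses $J(u,v)$ for more than $k/20$ heavy pairs of $K$. By the Chernoff bound, it misses at most $N/40$ heavy samples with probability at most $e^{-N/160}$. There are at most $(n+1)^\tau$ such sets, so we choose one with probability at most $e^{-3}<1/20$. The expectation is thus at most $k/20+k/20$. ◀

Light pairs are covered by finding new edges. If distances were available, we could attach the nodes of $K(u)$ in order of their distance from $u$. Instead, we search all of their intervals at once and read a suitable order from the state of the searches.

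▶ **Claim 8.** *Given a root $u$, one can add edges of $G$ to $H$ so that every light pair $(u,v)\in K$ is covered, using $O(|K(u)|\,(|A|+\tau))$ queries.*

**Proof.** Let $X$ be the set of $v\in K(u)$ for which $J(u,v)$ contains no landmark. Finding $X$ takes $|A|\,|K(u)|$ queries.

For a node $v$, let $S_v$ be the set of nodes reachable from $u$ by a path of $H$ inside $I(u,v)$. Let $c_v$ be the number of edges of $H$ with tail in $S_v-\{v\}$. Both only grow as $H$ grows. We keep $v$ in $X$ exactly as long as
$$v\notin S_v\quad\text{and}\quad c_v\le\lambda .$$
To maintain this, run a graph search from $u$ for each $v\in X$, with one query per examined edge, and resume it whenever $H$ grows. Each search makes at most $\lambda$ queries in total.

While $X$ is nonempty, do the following.

1. Choose $v\in X$ with $|S_v|$ minimum, and let $Z=\{z\in X:S_z=S_v\}$.
2. Find a minimal element $b$ of $Z$ and a maximal element $y$ of $S_b$.
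3. Add $(y,b)$ to $H$ and update the searches. This removes $b$ from $X$.

We claim that $S_b=J(u,b)$ in Step 2, so that $(y,b)\in E$ by Claim 3. Suppose not, and let $z$ be minimal in $J(u,b)-S_b$. Then $z\ne u$ and $J(u,z)\subseteq S_b$. No edge of $H$ goes from $J(u,z)$ to $z$, since $z\notin S_b$. Also, $I(u,z)\subseteq J(u,b)$ contains no landmark.

Hence $(u,z)$ is uncovered and $z\notin B$. By (∗) we have $z\in K(u)$, so $z$ was initially in $X$. Since $S_z\subseteq S_b$, we have $z\notin S_z$ and $c_z\le c_b\le\lambda$. So $z$ is still in $X$. The choice in Step 1 now forces $S_z=S_b$. Thus $z\in Z$ and $z\prec b$, contradicting the choice of $b$.

If $(u,v)$ is light, then $c_v$ never exceeds $\lambda$. So either $J(u,v)$ contains a landmark, or eventually $v\in S_v$. In both cases the pair is covered.

It remains to count the queries of Step 2. Finding $y$ takes at most $|S_b|\le\lambda+1$ queries, which we charge to $b$. Finding $b$ takes one query per member of $Z$. Every $z\in Z$ has $y\in S_z$, so the new edge increases $c_z$. Each node therefore belongs to $Z$ at most $\lambda+1$ times. ◀

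A new edge can cover pairs with many different roots, so it is enough to process a sample of the roots.

▶ **Claim 9.** *Fix $A$, $K$ and $K_0\subseteq K$. Suppose that a procedure, given $u$, adds edges of $G$ to $H$ until all pairs $(u,v)\in K_0$ are covered. Run it on $s=\lceil20nM/k\rceil$ independent uniform roots. Then the expected number of uncovered pairs in $K_0$ is at most $k/20$, and the expected sum of $|K(u)|$ over the chosen roots is at most $21M$.*

**Proof.** Let $f_i$ count the uncovered pairs of $K_0$ after $i$ runs. This sequence is nonincreasing. A run from $u$ adds a new edge with head $v$ for each uncovered $(u,v)\in K_0$. So run $i+1$ adds at least $\mathbb E[f_i]/n$ edges in expectation. At most $M$ edges are ever added, which gives $s\,\mathbb E[f_s]/n\le M$. The expected sum is $sk/n\le20M+n\le 21M$. ◀

**Proof of Lemma 6.** Apply Claim 7. Then apply Claim 9 to the procedure of Claim 8, with $K_0$ the set of light pairs in $K$. ◀

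## 4 Predicting Witnesses

▶ **Lemma 10.** *Suppose $|W(v)|\le\omega$ for all $(u,v)\in K$. Using $k+O(M\omega\log^2 n)$ queries, one can find witnesses for all but an expected $k/10$ of the covered pairs in $K$.*

This is where the existence of lengths matters. Let $\mathcal R$ be the set of betweenness relations of positively weighted directed graphs on $V$ with at most $M$ edges. We count them by repeated squaring, an idea that also underlies parametric bounds of Gusfield [9] and Mulmuley [14].

▶ **Claim 11.** $\log|\mathcal R|=O(M\log^2n)$.

**Proof.** We use the standard fact that $N$ linear forms in at most $M$ real variables have at most $\sum_{i\le M}2^i\binom Ni\le(2N+1)^M$ sign patterns in $\{-,0,+\}^N$.

There are at most $(n^2+1)^M$ edge sets. Fix one, and regard its lengths as variables. Let $d_i(u,v)$ be the minimum length of a walk from $u$ to $v$ with at most $2^i$ edges. Whether this is finite depends only on the edge set.

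We partition the length vectors into cells, on each of which every finite $d_i(u,v)$ is a fixed linear form. One cell suffices for $i=0$. We have
$$d_{i+1}(u,v)=\min_w\,\big(d_i(u,w)+d_i(w,v)\big).$$
Within a cell for $d_i$, all these minima are decided by the signs of at most $n^4$ linear forms. So each cell splits into $n^{O(M)}$ cells for $d_{i+1}$.

After $\lceil\log_2n\rceil$ steps we have $d_i=d$. One further split, by the signs of $d(u,w)+d(w,v)-d(u,v)$, determines the betweenness relation. ◀

The rest is an application of Occam's razor [2].

**Proof of Lemma 10.** Sample $N=\lceil20(\ln|\mathcal R|+3)\rceil$ independent uniform pairs from $K$. For each sampled $(u,v)$, query $\mathrm{bet}(u,w,v)$ for all $w\in W(v)$. Choose any $R\in\mathcal R$ that agrees with these answers. Then, for each pair of $K$ that has a witness according to $R$, check one such witness with a query.

Call a relation *bad* if it gives the wrong set of witnesses for more than $k/20$ pairs of $K$. A fixed bad relation agrees with the sample with probability at most $e^{-N/20}$. So $R$ is bad with probability at most $e^{-3}<1/20$. If it is not bad, we miss at most $k/20$ covered pairs. ◀

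▶ Remark. The cells in Claim 11, and hence $\mathcal R$, can be enumerated by linear programming. This enumeration is the only step of our algorithms that takes exponential time.

## 5 Reconstruction of General Weighted Graphs

▶ **Theorem 12.** *All pairs of a hidden graph with $m$ edges and positive lengths can be classified in an expected $O(n^2+m^{3/2}\log^4n)$ betweenness queries. The algorithm need not know $m$.*

**Proof.** First suppose that $M$ is given. While $K$ is nonempty, perform the following round.

1. Apply Lemma 6.
2. Add every node of in-degree more than $\tau$ in $H$ to both $B$ and $A$. Remove from $K$ all pairs $(u,v)$ with $v\in B$.
3. Apply Lemma 10 with $\omega=|A|+\tau$. Record the witnesses found, and remove their pairs from $K$.

This preserves (∗). We always have $|B|\le m/\tau\le\tau$, so $|A|\le(r+1)\tau$ in round $r$. If round $r$ starts with $k$ pending pairs, its expected cost is $k+O(rM\tau\log^2n)$. In expectation it leaves at most $3k/20+k/10=k/4$ pending pairs.

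The expected size of $K$ after $r$ rounds is therefore at most $n^24^{-r}$. This also bounds the probability that another round takes place. The expected cost of all rounds is at most
$$\sum_{r\ge1}\Big(n^24^{1-r}+\min\{1,n^24^{1-r}\}\cdot O(rM\tau\log^2n)\Big)=O(n^2+M^{3/2}\log^4n).$$

Now consider a node $v\notin B$. Every pair $(u,v)$ has a recorded witness. If $u\notin W(v)$, this witness is interior and the pair is classified. In particular, $W(v)$ contains all in-neighbors of $v$. Apply the reversed form of Claim 4 to the nodes of $W(v)$ that reach $v$. Over all $v\notin B$ this costs $O(m(|A|+\tau))$ queries, which is $O(m\tau\log n)$ in expectation.

We now know every edge whose head is outside $B$. For each root $u$, test each $v\in B$ against each out-neighbor of $u$ outside $B$. A positive answer gives an interior node of $(u,v)$. The remaining nodes of $B-\{u\}$ that are reachable from $u$ satisfy the assumption of Claim 4, which classifies their pairs. Over all roots, these two steps cost $O(m\tau)$ queries.

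Finally, every classification is justified by query answers, whatever the value of $M$. So we may guess $M$. Start from the least $M\ge n$ with $M^{3/2}\log^4n\ge n^2$. Restart with $M$ doubled whenever the run exceeds $cM^{3/2}\log^4n$ queries, or no relation in $\mathcal R$ fits a sample. For a large constant $c$, Markov's inequality shows that each run with $M\ge m$ finishes with probability at least $9/10$. Consecutive budgets differ by a factor $2^{3/2}<10$, so the expected total is as claimed. ◀

## 6 Reconstruction of Geodetic Graphs

▶ **Theorem 13.** *All pairs of a hidden geodetic graph with positive lengths and maximum degree $\Delta$ can be classified in an expected $O(n^2+n\Delta^2\log^3n)$ betweenness queries.*

Here the shortest paths from each root form a tree. It is known how to learn such a tree from ancestor queries [1, 17]. We need a variant of path splitting, as used in [17], that pays only for the missing parents.

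▶ **Lemma 14.** *Consider a tree with known root $u$, at most $n$ nodes, and at most $\Delta$ children per node. Suppose all parents are known except those of a set $X$. Then the missing parents can be found in an expected $O(|X|\Delta\log^2n)$ ancestor queries.*

**Proof.** Call a node other than $u$ an *orphan* while its parent is unknown. The known edges split the tree into *fragments*, each rooted at $u$ or at an orphan.

If we know which fragment contains the parent of an orphan, then centroid search finds that parent in $O(\Delta\log n)$ queries. Indeed, testing a centroid and its children shows either that the centroid is the parent, or which side of it contains the parent.

We keep the orphans partitioned into groups, each containing all orphan ancestors of its members. Initially $X$ is the only group. To process a group $Z$, choose a uniform *pivot* $v\in Z$, and find and sort its orphan ancestors $z_1\prec\dots\prec z_t=v$. With $z_0=u$, the parent of $z_i$ lies in the fragment of $z_{i-1}$. Find these parents by centroid search.

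The path $P$ from $u$ to $v$ is now known. For each remaining member of $Z$, find its deepest ancestor on $P$ by binary search, and regroup by this ancestor. An orphan and its orphan ancestors leave $P$ at the same node, so the new groups have the required property.

There is one centroid search per orphan. Apart from these, a step costs $O(\log n)$ queries per member of $Z$. It remains to show that a fixed orphan $z$ takes part in an expected $O(\Delta\log n)$ steps.

Start a *phase* when the group of $z$ has $N$ members. End it when the parent of $z$ is found or its group has at most $3N/4$ members. Let $c$ be the deepest node that is an ancestor of more than $N/2$ of the initial members. Throughout the phase, the pivot is a descendant of $c$ with probability more than $1/4$.

When this happens, $P$ contains $c$, and every new group except the one at $c$ has at most $N/2$ members. The group at $c$ has lost either $c$ itself or all its members in the subtree of one child of $c$. So this happens at most $\Delta+2$ times in the phase. Each of the $O(\log n)$ phases thus has expected length $O(\Delta)$. ◀

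**Proof of Theorem 13.** Set $M=n\Delta$ and keep $A=B=\emptyset$. A witness of $(u,v)$ is then the parent of $v$ in the tree of $u$. By (∗), Lemma 14 applies with $X=K(u)$, and we add the edges it finds to $H$.

In each round, apply Claim 9 to this procedure with $K_0=K$. Then apply Lemma 10 with $\omega=\Delta$, and remove from $K$ the pairs whose witnesses were found. A round has expected cost $k+O(M\Delta\log^2n)$, and leaves at most $k/4$ pending pairs in expectation. Summing as before gives the bound.

Once $K$ is empty, the witness of each pair $(u,v)$ is either interior, or equals $u$ and shows that $(u,v)\in H$. An unknown $\Delta$ is handled by doubling, as in Theorem 12. ◀

## 7 Finding the Diameter with a Distance Oracle

In this section $G$ is connected and undirected, and all queries are distance queries. The *eccentricity* of $u$ is $\max_v d(u,v)$, and the diameter is the largest eccentricity.

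▶ **Theorem 15.** *All eccentricities of a hidden connected undirected graph with $m$ edges and positive lengths can be found in polynomial time, using an expected $O(m\sqrt n\log n)$ distance queries.*

We again maintain $H\subseteq E$ and $A\subseteq V$. The lengths of the edges in $H$, and all distances from nodes of $A$, will have been queried. Call an ordered pair $(x,v)$ *open* if it is uncovered and $v\notin A$. This can be tested in $1+\deg_H(v)$ queries. Let $\phi(x)$ be the number of open pairs $(x,v)$.

▶ **Lemma 16.** *Using an expected $O(m\sqrt n\log n)$ queries, one can find $H$ and $A$ such that $\mathbb E[\phi(x)]\le4\sqrt n+1$ for every $x$.*

**Proof.** Take each node $x$ in turn, and test whether $(x,v)$ is open for $\lceil3\sqrt n\ln n\rceil$ independent uniform nodes $v$. The expected cost of all these tests is $O(m\sqrt n\log n)$. If at least a $2/\sqrt n$ fraction of the tested pairs are open, we *grow* from $x$.

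To grow, query all distances from $x$. While some $(x,v)$ is open, choose such a $v$ closest to $x$. The set $I(x,v)$ has no landmark, so every $z\in J(x,v)-\{x\}$ has an $H$-neighbor in $J(x,z)$. A search from $x$ along $H$, with one query per examined edge, therefore finds all of $J(x,v)$. Let $y$ be its node closest to $v$. Then $\{y,v\}$ is a new edge of $G$, and we add it to $H$. With probability $1/\sqrt n$, we also *mark* this edge and add both its ends to $A$.

The landmarks cost an expected $O(m\sqrt n)$ queries. To bound the searches, note that every edge of $H$ touching $J(x,v)$ is unmarked while $(x,v)$ is open. For a fixed pair, the probability that $j$ such edges enter $H$ before any marked one is at most $e^{-j/\sqrt n}$. By a union bound over pairs, the most expensive search has expected cost $O(\sqrt n\log n)$. There are at most $m$ searches.

By the Chernoff bound, if $\phi(x)\le\sqrt n$ at the turn of $x$, then we grow with probability at most $1/n$. Any other growth either marks an edge or adds more than $\sqrt n$ edges. So the expected number of growths is at most $1+2m/\sqrt n$. Each costs $n$ queries beyond those already counted.

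If $\phi(x)\ge4\sqrt n$, then we grow with probability at least $1-1/n$, after which $\phi(x)=0$. Since $\phi(x)$ never increases, the lemma follows. ◀

From now on $H$ and $A$ are fixed. As in [11], we keep the upper bounds implied by the triangle inequality. Let $U(u,v)$ be the length of a shortest walk from $u$ to $v$ whose steps are previously queried pairs, or $\infty$ if there is none. A pair is *loose* if $U(u,v)>d(u,v)$. A queried pair is never loose again.

▶ **Lemma 17.** *Starting from a loose pair $(u,v)$, one can find and query an open pair $(b,a)$ that was loose at the start, using $O(\deg(b)\log n)$ queries.*

**Proof.** Let $d_H$ denote distance in $H$. Call $(a,b)$ *aligned* if
$$d_H(u,a)+d(a,b)+d_H(b,v)=d(u,v).$$
Once $d(u,v)$ is known, one query tests this. Every aligned pair was loose at the start, since otherwise $(u,v)$ would not have been. So its ends are distinct and its interval contains no landmark.

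Let $\mathcal D(y)$ be the set of $y'$ with $d_H(u,y)+d_H(y,y')=d_H(u,y')<\infty$. These are the descendants of $y$ in $H$ with root $u$. By the triangle inequality, if $(y',b)$ is aligned and $y'\in\mathcal D(y)$, then $(y,b)$ is aligned. The symmetric statement holds at the other end, with root $v$.

We maintain an aligned pair $(a,b)$, initially $(u,v)$. We also maintain a set $X\subseteq\mathcal D(a)$ containing every $y\in\mathcal D(a)$ for which $(y,b)$ is aligned, initially $X=\mathcal D(u)$. There are two operations at $a$, the first modeled on the splitting nodes of [1].

- **Center.** Among the $c\in X$ with $|\mathcal D(c)\cap X|>|X|/2$, choose one farthest from $u$ in $H$. If $(c,b)$ is not aligned, remove $\mathcal D(c)$ from $X$ and repeat. Otherwise set $a\leftarrow c$ and $X\leftarrow X\cap\mathcal D(c)$.
- **Advance.** Test $(y,b)$ for every $H$-neighbor $y\in X$ of $a$. If one is aligned, set $a\leftarrow y$ and $X\leftarrow X\cap\mathcal D(y)$, and center again. Otherwise halt the whole procedure.

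The set and operations at $b$ are symmetric. By the monotonicity just noted, all operations preserve the invariants at both ends. We first center both ends. We then repeatedly advance the end of *smaller degree in $H$*, breaking ties arbitrarily.

Suppose, by symmetry, that we halt while advancing $a$. If $a$ had an $H$-neighbor $y\in I(a,b)$, then
$$d(u,v)=d_H(u,a)+d(a,y)+d(y,b)+d_H(b,v)\ge d_H(u,y)+d(y,b)+d_H(b,v)\ge d(u,v).$$
Then $y\in\mathcal D(a)$ and $(y,b)$ would be aligned, so we would not have halted. Hence $(b,a)$ is open.

Each failed centering test at least halves $|X|$. So does a successful centering test together with the next successful advance at that end. There are thus $O(\log n)$ centering tests and advances.

The end of larger degree is left in place at each advance. So $\max\{\deg_H(a),\deg_H(b)\}$ never decreases from one advance to the next. Its final value is $\deg_H(b)$, which therefore bounds the number of neighbors tested in every advance. ◀

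**Proof of Theorem 15.** Apply Lemma 16. Then, for each $u$, choose $v$ maximizing $U(u,v)$ and query it. If the answer equals this upper bound, it is the eccentricity of $u$. Otherwise $(u,v)$ was loose. Treat the query as the first step of Lemma 17, complete that procedure, and try $u$ again.

Different applications of Lemma 17 end at different open pairs. Their total cost is therefore $O(\log n)\sum_b\deg(b)\,\phi(b)$, which has expectation $O(m\sqrt n\log n)$. Only $n$ further queries are made. ◀

## 8 Lower Bounds

Our lower bounds concern the expected number of queries of any algorithm that is correct with probability at least $2/3$. We assume that $n$ is sufficiently large. We use the following standard observation (compare [15]).

▶ **Claim 18.** *Suppose that each of $G_1,\dots,G_N$ requires a different output from $G_0$, and that each query distinguishes $G_0$ from at most $c$ of them. Then at least $N/(3c)$ queries are needed on $G_0$.*

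**Proof.** For each $i$, the run on $G_0$ must make a query that distinguishes it from $G_i$ with probability at least $1/3$. Sum over $i$. ◀

▶ **Theorem 19.** *Consider connected undirected geodetic graphs with positive lengths. Reconstructing those with at most $m$ edges, for $n\le m\le\binom n2$, requires $\Omega(n^2+m^{3/2})$ betweenness queries. Reconstructing those of maximum degree at most $\Delta$, for $3\le\Delta<n$, requires $\Omega(n^2+n\Delta^2)$. Both problems require $\Omega(n^2)$ distance queries.*

**Proof.** Let $G_0$ be a tree with unit lengths, maximum degree three and $\Omega(n)$ leaves. For two leaves $a,b$, add an edge of length $d(a,b)-1/2$ between them. The new edge lies on no shortest path except the one between $a$ and $b$. Only queries with ends $a,b$ change, so Claim 18 gives $\Omega(n^2)$ for both oracles.

Next let $G_0$ have $t$ disjoint cliques of size $q\ge4$. Choose one *port* in each clique, and join the ports and all remaining nodes in a path. Give every edge length $2$.

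Choose distinct non-port nodes $a,w,b$ in one clique. Delete $\{a,b\}$, and give $\{a,w\}$ and $\{w,b\}$ length $1$. The graph remains geodetic, and the only change in betweenness is that $w$ enters the interval between $a$ and $b$. Claim 18 gives $\Omega(tq^3)$.

For $m\ge2n$, take $t=1$ and $q=\lfloor\sqrt m\rfloor$. For $\Delta\ge5$, take $q=\Delta-1$ and $t=\lfloor n/q\rfloor$. In the other cases the term $n^2$ dominates. ◀

The next proof hides values that can only be tested for equality, as in the lower bound for trees of King, Zhang & Zhou [12].

▶ **Theorem 20.** *Let $m\ge3n$. Finding the diameter of connected unweighted undirected graphs with at most $m$ edges requires $\Omega(n^2)$ betweenness queries, or $\Omega(\min\{n^2,m\sqrt n\})$ distance queries.*

**Proof.** For betweenness, take a star, detach a leaf $b$, and attach it to another leaf $a$. The diameter changes, and only queries containing both $a$ and $b$ are affected. Apply Claim 18 with $c=6$.

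For distance queries, let $q=\lfloor\sqrt n/3\rfloor$ and $r=\min\{q,\lfloor m/(3n)\rfloor\}$. For each $g\in[r]$, create nodes $a_{g,i}$ for $i\in[2q]$ and $b_{g,j}$ for $j\in[q]$. Join $a_{g,i}$ to $b_{g,j}$ whenever $i\ne j$. Create two hubs $h,h'$, and call the remaining $N\ge n/2$ nodes *items*.

Join $h$ to all items and all $a$-nodes. Join $h'$ to all $a$-nodes and all $b$-nodes. For each item $x$ and each $g$, join $x$ to $a_{g,f(x,g)}$, where $f(x,g)\in[2q]$ is a hidden variable. There are at most $3rn\le m$ edges.

All distances are at most $2$, except that $d(x,b_{g,j})=3$ when $f(x,g)=j$. So each query tests at most one equality $f(x,g)=i$, and the diameter is $2$ iff all variables exceed $q$.

Choose the variables of $f$ independently and uniformly from $\{q+1,\dots,2q\}$. Obtain $f'$ by resetting one uniformly chosen variable to a uniform value in $[q]$. With probability at least $1/3$, the run on $f$ must test this variable for its old or its new value.

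Let $t$ be the number of tests of this variable in that run. The new value is tested with probability at most $\mathbb E[t]/q$. The old value is found within the first $q/6$ tests with probability at most $1/6$, and $\Pr[t>q/6]\le6\,\mathbb E[t]/q$. Hence $\mathbb E[t]\ge q/42$. The variable was chosen uniformly, so the expected total is at least $Nrq/42=\Omega(\min\{n^2,m\sqrt n\})$. ◀

Finally, we show that Theorem 12 needs the hidden lengths. A *consistent routing* of a directed graph assigns a path, its *route*, to every reachable pair, so that every edge is a route and every subpath of a route is a route. Such a system need not come from any lengths [3, 5]. Its betweenness oracle reports whether $w$ lies on the route from $u$ to $v$. Claim 4 still gives reconstruction in $O(n^2+nm)$ queries.

▶ **Theorem 21.** *For infinitely many $n$, reconstructing a directed graph with $O(n^{4/3})$ edges from the betweenness oracle of a consistent routing requires $\Omega(n^{7/3})$ queries.*

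**Proof.** Let $q$ be prime, and take five copies $L_0,\dots,L_4$ of $\mathbb F_q^3$. Let $e_1,e_2,e_3$ be the standard basis and $e_4=e_1+e_2+e_3$. For each $t\in\mathbb F_q$, add an edge from $x\in L_{i-1}$ to $x+te_i\in L_i$. There are $5q^3$ nodes and $4q^4$ edges.

Any three of the $e_i$ are independent, so nodes at most three layers apart are joined by at most one path. Each pair in $L_0\times L_4$ is joined by exactly $q$ paths. Their coefficient vectors differ by multiples of $(1,1,1,-1)$, so their interiors are disjoint. Choose one of them as the route, independently and uniformly for each pair. Every such choice is consistent.

For a pair $(u,v)\in L_0\times L_4$, we could instead add the edge $(u,v)$ as its own route. This changes only the queries $\mathrm{bet}(u,w,v)$ with $w$ interior to the old route. The algorithm must therefore find such a node with probability at least $1/3$.

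Its first $q/6$ queries with ends $u,v$ find one with probability at most $1/6$. So it makes an expected $q/36$ or more queries with these ends. Summing over the $q^6$ pairs gives $\Omega(q^7)=\Omega(n^{7/3})$. ◀
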